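\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{mathpazo}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ags}{\mathcal{N}}
\newcommand{\itms}{\mathcal{M}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\opt}{\mathsf{OPT}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf The Distortion of Adaptive Threshold Approval Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks
\maketitle

\begin{abstract}
We consider the problem of matching $n$ agents with private unit-sum utilities to $n$ items, using only yes/no questions of the form ``is this item worth at least $\tau$ to you?''. Latifian and Voudouris proved that, with $t$ fixed thresholds, the optimal distortion of randomized mechanisms is $\Theta(\sqrt[t+1]{n})$. We allow the thresholds to be random, to differ between agent--item pairs, and to depend on earlier answers. For all $n$, $t$ and $r$, we determine up to absolute constant factors the optimal distortion of mechanisms that ask at most $t$ questions per pair in $r$ rounds. With a \emph{single} question per pair, it is $\Theta((\log n/\log\log n)^{1/r})$ for any fixed $r$, and $\Theta(\log\log n)$ for $r\ge\ln\ln n$. With $t$ questions and $r\geq \ln\ln n$, it is $\Theta(1+(\log\log n)/t)$. The lower bounds hold even when the rankings of the agents are known. For $t=1$, the optimal bounds can be attained while contacting each agent at most once, provided that she also ranks the items she approves. We further show that neither randomization nor item-specific thresholds can be dispensed with, and we extend the main upper bound to agents with capacities and diminishing marginal utilities for multiple copies of the items.
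\end{abstract}

\section{Introduction}\label{sec:intro}
Many assignments are computed from little more than tick marks. Reviewers tick the papers they would like to handle, and students tick the courses they would be happy to take. A natural model for a tick is a {\em threshold approval}: it tells us that the utility of an {\em agent} for an {\em item} reaches a given bar, and nothing else.

The cost of relying on such coarse information is measured by the {\em distortion} \citep{PR06}, the worst-case ratio between the optimal social welfare and the expected social welfare of the computed assignment. For one-sided matching with $n$ agents, \citet{LV24} proved that $t$ fixed thresholds lead to distortion $\Theta(\sqrt[t]{n})$ if the matching is chosen deterministically, and $\Theta(\sqrt[t+1]{n})$ if it is chosen at random. In particular, one tick per item loses a factor of $\sqrt n$. They asked whether random thresholds give better tradeoffs.

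A platform has even more freedom than this. Bids arrive over time, and once a paper has attracted interest, the platform can ask the remaining reviewers to tick it only if they like it a great deal. Each reviewer still gives one yes/no answer per paper, but the bar now depends on the paper and on the earlier bids. This raises a basic question: {\em how much welfare can be guaranteed with $t$ answers per agent--item pair, if the thresholds are chosen in the best possible way, and how many rounds does this take?}

\subsection{Our Contribution}
We answer this question up to absolute constant factors. A {\em $(t,r)$-mechanism} is a randomized mechanism that works in $r$ rounds and asks, over all rounds together, at most $t$ threshold questions about each agent--item pair. The mechanisms of \citet{LV24} are $(t,1)$-mechanisms. As in their work, the utilities are unit-sum and the agents answer sincerely. For $n \geq 16$, define
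\begin{equation}\label{eq:Delta}
\rho=\min\{r,\lceil\ln\ln n\rceil\},\qquad
x=\frac{\rho}{t}\,(\ln n)^{1/\rho},\qquad
\Delta(n,t,r)=1+\frac{x}{(\ln(3+x))^{1/\rho}}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $n\ge16$ and $t,r\ge1$, the optimal distortion of $(t,r)$-mechanisms for one-sided matching with unit-sum utilities is $\Theta(\Delta(n,t,r))$, where the hidden constants are absolute. The lower bound holds even if the mechanism is given the rankings of all agents.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Table~\ref{tab:results} shows the case of one answer per pair. Two rounds already bring the distortion below $\sqrt{\log n}$, and $\lceil \ln\ln n\rceil$ rounds bring it to $\Theta(\log\log n)$. After that, more rounds do not help, and the optimal distortion with $t$ answers per pair is $\Theta(1+(\log\log n)/t)$. For any fixed $r$, constant distortion is possible if and only if $t=\Omega((\log n)^{1/r})$.

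\begin{table}[ht]
\centering
\small
\begin{tabular}{lllll}
\toprule
Thresholds & Randomization & Rounds & Distortion & Source\\
\midrule
common to all & none & $1$ & $\Theta(n)$ & \citet{LV24}\\
common to all & output only & $1$ & $\Theta(\sqrt n)$ & \citet{LV24}\\
\midrule
per pair & none & any & $n^{\Omega(1)}$ & Theorem~\ref{thm:det}\\
per agent & unrestricted & any & $\Omega(\log n/\log\log n)$ & Theorem~\ref{thm:uniform}\\
per pair & unrestricted & fixed $r$ & $\Theta((\log n/\log\log n)^{1/r})$ & Theorem~\ref{thm:main}\\
per pair & unrestricted & $\ge\ln\ln n$ & $\Theta(\log\log n)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The optimal distortion with one yes/no answer per agent--item pair.}
\label{tab:results}
\end{table}

To put the upper bound in context, note that it takes about $\log\log n$ answers to locate one utility within a constant factor by binary search. With one answer per pair, this cannot be done for any pair. Our mechanism exploits the fact that precision is needed only where many pairs compete for the same agent or item, and that the competitors can then share the search. Every agent and item has a price, and every pair keeps a distribution over its possible utility levels, which is updated from the prices alone. The set of plausible levels shrinks at a guaranteed rate, however the prices move. The true level of a pair may be discarded by mistake, but only if the pair has missed many chances to raise a price. This makes the mistakes sparse, and a random choice among them is good enough.

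We complement Theorem~\ref{thm:main} in three ways. First, both ingredients of the model are needed. For any fixed $t$ and any number of rounds, deterministic mechanisms have polynomial distortion, and mechanisms that apply each threshold of an agent to all items have distortion $\Omega(\log n/\log\log n)$. Second, the agents need not stay online. For $t=1$ and every $r$, the optimal bound is attained by a mechanism that contacts each agent at most once, if she also ranks the items she approves (Theorem~\ref{thm:once}). Third, in Section~\ref{sec:general} we allow arbitrary capacities and supplies, as in paper assignment. Under diminishing marginal utilities, we obtain distortion $O(\Delta(T,t,r))$, where $T$ bounds the total capacity and the total supply.

\subsection{Related Work}
We refer to \citet{survey} for an overview of the distortion literature. For one-sided matching with unit-sum utilities, the optimal distortion from rankings alone is $\Theta(n^2)$ for deterministic mechanisms \citep{ABFV22} and $\Theta(\sqrt n)$ for randomized ones \citep{FFZ14}.

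The closest papers to ours are those of \citet{LV24}, discussed above, and \citet{MML21}. The latter introduced pair-specific threshold questions for matching, on top of rankings, and singled out two costs: adaptivity, and repeated questions about the same pair. For deterministic non-adaptive mechanisms with one question per pair and unit-sum utilities, they proved bounds of $O(n^{2/3})$ and $\Omega(\sqrt n)$, under additional efficiency requirements such as Pareto optimality. Theorem~\ref{thm:main} gives the tradeoff between these two costs and the distortion for randomized mechanisms without such requirements. Random thresholds have been used in participatory budgeting \citep{BNPS21} and voting \citep{BDG18}, and multiple thresholds in multiwinner voting \citep{LNV26}.

Another line of work combines rankings with a few {\em value queries} per agent, each of which reveals one utility exactly \citep{ABFV22,ES25}. Recently, \citet{AFV26} showed that the optimal randomized distortion with $k$ such queries is $\Theta\big(\frac{\log n}{k\log(1+(\log n)/k)}\big)$. That model is incomparable to ours, as we obtain a few bits about every pair and no exact values. Nevertheless, our bound for $r=1$ has the same form as theirs. Greedy matching in decreasing order of random thresholds, which we use repeatedly, also underlies their mechanism, and the instance in Theorem~\ref{thm:uniform} is a unit-sum variant of their block construction.

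Searching for prices with different bidders in different rounds is a known technique in combinatorial auctions \citep{AS19,AKS21}. For XOS bidders and $m$ items, it has led to a truthful $O(\log\log m)$-approximation \citep{RS26}. Those mechanisms use demand queries, in which a bidder compares her utilities across items. The proof of Theorem~\ref{thm:once} follows the template of \citet{AKS21}, and its case $r\ge\ln\ln n$ is an analogue of the bound of \citet{RS26}. Our main mechanism has no such comparisons available, and has to resolve competition on both sides of the market at once. Its update rule is in the spirit of probabilistic bisection \citep{H63} and multiplicative weights \citep{LW94}. The sparsity of the mistakes is proved by a sampling argument like those of \citet{KP09} and \citet{LMSV11}, and matchings of different levels are merged as in \citet{CS14}.

\section{The One-Sided Matching Problem}\label{sec:prelim}
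There is a set $\ags$ of $n\ge16$ agents and a set $\itms$ of $n$ items. Agent $i$ has a private utility $u_i(a)\ge0$ for each item $a$, with $\sum_{a\in\itms}u_i(a)=1$. The {\em social welfare} $\sw(A)$ of a matching $A$ is the total utility of the agents for the items they receive, and $\opt$ denotes its maximum. A uniformly random perfect matching has expected welfare $1$, so $\opt\ge1$. Our mechanisms compute partial matchings, which can be completed arbitrarily without decreasing the welfare. We write $[k]=\{1,\dots,k\}$.

\paragraph{Elicitation method.}
A {\em question} consists of an agent $i$, an item $a$ and a threshold $\tau$. The agent {\em approves} if $u_i(a)\ge\tau$. Questions are asked in {\em rounds}. All questions of a round are chosen together, based on the answers from earlier rounds and on random coins.

\paragraph{Mechanisms and distortion.}
A {\em $(t,r)$-mechanism} uses at most $r$ rounds, asks at most $t$ questions in total about each pair $(i,a)$, and then outputs a matching $A$. Both limits must hold for every utility profile and every outcome of the coins. The {\em distortion} of the mechanism is the supremum of $\opt/\E[\sw(A)]$ over all utility profiles.

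We will use two special cases of \eqref{eq:Delta}, both with absolute constants:
\begin{equation}\label{eq:cases}
\Delta(n,1,r)=\Theta\bigg(\rho\Big(\frac{\ln n}{\ln\ln n}\Big)^{1/\rho}\bigg),
\qquad
\Delta(n,t,r)=\Theta\Big(1+\frac{\ln\ln n}{t}\Big)\quad\text{if } r\ge\ln\ln n.
\end{equation}
The first holds because $\rho^{1/\rho}\le2$ and, for $t=1$, we have $(\ln\ln n)/\rho\le\ln(3+x)=O(\ln\ln n)$. The second holds because both $\rho$-th roots in \eqref{eq:Delta} are $\Theta(1)$ when $\rho=\lceil\ln\ln n\rceil$.

\section{Lower Bounds}\label{sec:lower}
In each construction of this section, every agent has a fixed ranking that is consistent with all the utility functions we may give her. Hence, all the bounds remain valid when the rankings are given to the mechanism. We begin with a counting lemma that limits the number of different questions that an adaptive search can prepare.

\begin{lemma}\label{lem:tree}
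Consider a rooted tree whose nodes have non-negative integer loads, such that a node of load $q$ has at most $q+1$ children. If every root-to-leaf path has at most $r$ nodes and total load at most $Q$, then the total load of the tree is at most $(1+Q/r)^r$.
\end{lemma}

\begin{proof}
We claim that a tree of total load $F$ has a root-to-leaf path with loads $q_1,\dots,q_h$ such that $1+F\le\prod_{j}(1+q_j)$. This is clear for a single node. Otherwise, let $F'$ be the largest total load of a subtree rooted at a child of the root. Then $1+F\le1+q_1+(q_1+1)F'=(1+q_1)(1+F')$, and the claim follows by induction. Padding the path with zeros and applying the AM--GM inequality completes the proof.
\end{proof}

The hard instance consists of many small groups of agents. Each group competes for one item at an unknown scale, and one member values this item much more than the others.

\begin{lemma}\label{lem:groups}
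Let $k$ be an integer with $2\le k\le n^{1/4}/2$. Let $S=\lfloor\ln n/(2\ln k)\rfloor$ and $H=(1+2tk/r)^r$. Then, the distortion of any $(t,r)$-mechanism is at least $k/(3+H/S)$.
\end{lemma}

\begin{proof}
Form $N=\lfloor n/k\rfloor$ disjoint groups of $k$ agents. Associate a distinct item with each group, and let $g$ be one more item. An agent in a group has some {\em value} $y\le1/2$ for the item of her group, utility $1-y$ for $g$, and utility $0$ for all other items. Agents outside the groups have utility $1$ for $g$.

Let $Z=\sum_{s\in[S]}k^s\le2\sqrt n$. Independently for each group, draw a {\em scale} $s\in[S]$ with probability $k^s/Z$, and a uniformly random {\em special} member. The special agent has value $k^{-s}$, and the other members have value $k^{-s-1}$. Giving the item of each group to its special agent shows that $\E[\opt]\ge NS/Z$.

To bound the welfare of the mechanism, fix a group, the utilities of all agents outside it, and the coins. The {\em null run} at scale $s$ is the execution in which all $k$ members have value $k^{-s-1}$. Call a question {\em relevant} if it asks a member of the group about the item of the group or about $g$. Its answer is a monotone function of the value of that member, while the answers to all other questions do not depend on the values in the group.

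Arrange the null runs in a tree. The nodes are the histories at the beginning of a round, and the load of a node is the number of relevant questions asked in that round. In a null run all members have the same value, so $q$ relevant questions can have at most $q+1$ different vectors of answers. Every run contains at most $2tk$ relevant questions. By Lemma~\ref{lem:tree}, the total load is at most $H$.

Call a pair $(s,i)$ {\em exposed} if the null run at scale $s$ asks member $i$ a question whose answer would change if her value were raised from $k^{-s-1}$ to $k^{-s}$. By monotonicity, a relevant question at a given node exposes at most one pair, and so at most $H$ pairs are exposed. If $(s,i)$ is not exposed, then the execution with scale $s$ and special agent $i$ coincides with the null run at scale $s$, which gives the item of the group to at most one member. Therefore, the special agent receives this item for at most $S+H$ pairs $(s,i)$.

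Each such pair has probability $k^s/(kZ)$ and yields utility $k^{-s}$. The non-special members obtain expected utility at most $S/(kZ)$ from the item. Finally, $g$ contributes at most $1$ to the welfare. Since $N/k\ge n/(2k^2)\ge2\sqrt n\ge Z$, we have $1\le NS/(kZ)$, and hence
$$\E[\sw(A)]\le1+\frac{N(2S+H)}{kZ}\le\frac{N(3S+H)}{kZ}.$$
The distortion is at least $\E[\opt]/\E[\sw(A)]\ge k/(3+H/S)$.
\end{proof}

\begin{theorem}\label{thm:lower}
The distortion of any $(t,r)$-mechanism is $\Omega(\Delta(n,t,r))$.
\end{theorem}

\begin{proof}
Let $\Lambda=(\ln n/\ln(3+x))^{1/\rho}$, so that $\Delta(n,t,r)=1+\rho\Lambda/t$, and let $k=\lfloor\rho\Lambda/(8t)\rfloor$. We may assume that $k\ge2$ and that $n$ exceeds a large absolute constant, since otherwise $\Delta(n,t,r)=O(1)$. As $k\le x\le(\ln n)^2$, Lemma~\ref{lem:groups} applies, with
$$S\ge\frac{\ln n}{4\ln k}\ge\frac{\Lambda^\rho}{4}.$$
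Moreover, $\Lambda\ge(\ln n/(3\ln\ln n))^{1/\lceil\ln\ln n\rceil}$. The right-hand side tends to $\exp(1)$, and thus $\Lambda\ge2$.

We now bound $H$, using $2tk\le\rho\Lambda/4$. If $r=\rho$, then $H\le(1+\Lambda/4)^\rho\le\Lambda^\rho$. If $r>\rho$, then $\rho=\lceil\ln\ln n\rceil$ and $\Lambda\le\exp(1)<4\ln2$, so $H\le\exp(2tk)\le2^\rho\le\Lambda^\rho$. In both cases $H/S\le4$, and the distortion is at least $k/7=\Omega(\Delta(n,t,r))$.
\end{proof}

The next two theorems show that adaptivity is of limited use without randomization, or without item-specific thresholds.

\begin{theorem}\label{thm:det}
For any $r$, the distortion of any deterministic $(t,r)$-mechanism is at least $\frac12(\sqrt n/2)^{16^{-t}}$.
\end{theorem}

\begin{proof}
Form $\lfloor n/2\rfloor$ groups of two agents as in Lemma~\ref{lem:groups}. For each group, an adversary maintains an open interval of values that are consistent with all answers of both members, starting from $(n^{-1/2},1/2)$. It handles the questions one at a time. A relevant question splits the interval into at most two parts, on each of which its answer is constant. The adversary keeps the longer part on a logarithmic scale and answers accordingly.

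There are at most $4t$ relevant questions per group. Hence, the final interval $(y_G,y'_G)$ of each group $G$ satisfies $y'_G/y_G\ge R:=(\sqrt n/2)^{16^{-t}}$. Once the matching is chosen, let the value of a member who did not receive the item of $G$ tend to $y'_G$, and that of the other member tend to $y_G$. Let $Y=\sum_Gy_G\ge\lfloor n/2\rfloor/\sqrt n\ge1$. In the limit, $\opt\ge RY$, whereas $\sw(A)\le1+Y\le2Y$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Consider a randomized mechanism that, in any number of rounds, presents at most $t$ thresholds to each agent, and learns for each of them the set of all items that the agent approves. Its distortion is $\Omega(\log n/(t\log\log n))$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $k=\lceil\ln n\rceil$ and $S=\lfloor\ln(n/4)/(2\ln k)\rfloor$. Take disjoint sets of items $P_1,\dots,P_S$ with $|P_s|=k^{2s}$, and one more item $g$. For each agent $i$ and each $s\in[S]$, fix $k$ items of $P_s$, one of which is her {\em designated} item $a_{i,s}$. Do this so that every item of $P_s$ is designated by at least $n/(2k^{2s})$ agents.

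The {\em null} utility function of $i$ assigns $y_s=k^{-2s-1}$ to each of her $k$ items in $P_s$, for every $s$, and all remaining utility to $g$. The utility function of {\em type $s$} differs from it only in that $a_{i,s}$ has utility $(k+1)y_s/2$ and her other $k-1$ items in $P_s$ have utility $y_s/2$. The sum is unchanged. A threshold can distinguish type $s$ from the null function only if it lies in $I_s=(y_s/2,(k+1)y_s/2]$, and these intervals are disjoint. Independently, let each agent have type $s$ with probability $k^{2s}/n$ for each $s\in[S]$, and the null function with the remaining probability.

Each item of $P_s$ is designated by some agent of type $s$ with probability at least $1-\exp(-1/2)\ge1/3$. Since an agent has at most one type, $\E[\opt]\ge\sum_s\frac13k^{2s}\cdot\frac12ky_s=S/6$.

For the mechanism, fix an agent $i$, the utilities of the other agents, and the coins. The execution in which $i$ has the null function presents her with thresholds in at most $t$ of the intervals $I_s$, and it remains unchanged if she has any other type. So, there are at most $t+1$ types $s$ for which she receives $a_{i,s}$ when she has type $s$. Each of them contributes at most $(k^{2s}/n)\cdot ky_s=1/n$ to the expected welfare. All other assignments contribute at most $1+\sum_sk^{2s}y_s=1+S/k\le2$ in total. Hence $\E[\sw(A)]\le t+3$, and the distortion is at least $S/(6(t+3))$.
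\end{proof}

\section{Upper Bounds}\label{sec:upper}
It will be convenient to work with a known loopless multigraph whose edges $e$ have hidden weights $w(e)\in[0,1]$. A question asks whether $w(e)\ge\tau$, and a $(t,r)$-mechanism asks at most $t$ questions per edge. For a set $M$ of edges, $w(M)$ is its total weight. One-sided matching is the case of a complete bipartite graph with $w(\{i,a\})=u_i(a)$.

Fix a ratio $\kappa\ge3$ and a number $L$ of {\em levels}, and define
$$\tau_j=\kappa^{j-L}\quad\text{for } j\in[L],\qquad\qquad\lambda=3L^{1/r}.$$
The level $\ell(e)$ of an edge is the largest $j$ such that $w(e)\ge\tau_j$, or $0$ if there is none. If $\ell(e)\ge1$, then $\tau_{\ell(e)}\le w(e)<\kappa\tau_{\ell(e)}$. To {\em ask $(e,j)$} means to ask whether $w(e)\ge\tau_j$. For a distribution $\mu$ over $[L]$, we write $\mu(b,j]=\sum_{b<j'\le j}\mu(j')$, which is $0$ if $j\le b$.

Our mechanisms choose their questions with the following device. It observes a rising sequence of lower bounds, and gradually loses confidence in the levels that the sequence fails to reach.

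\begin{definition}\label{def:tracker}
A {\em tracker} starts with {\em floor} $b^0=0$ and {\em scores} $z^0(j)=0$ for all $j\in[L]$. In step $k\ge1$, it proposes the distribution $\mu^k$ over the levels $j>b^{k-1}$ with $\mu^k(j)$ proportional to $\exp(-z^{k-1}(j))$; if $b^{k-1}=L$, then $\mu^k\equiv0$. It then receives a new floor $b^k\in\{b^{k-1},\dots,L\}$, and sets
$$z^k(j)=z^{k-1}(j)+\lambda\,\mu^k(b^k,j]\qquad\text{for all } j\in[L].$$
\end{definition}

Observe that $z^k(j)$ is non-decreasing in $j$. The first lemma shows that few levels above the floor can keep a low score.

\begin{lemma}\label{lem:tracker}
For every sequence of floors and every $k\ge0$, we have $\sum_{j>b^k}\exp(-z^k(j))\le L/\lambda^k$.
\end{lemma}

\begin{proof}
Denote the sum by $\Phi_k$, so that $\Phi_0=L$. For $k\ge1$ and $j\ge b^k$, let $y_j=\mu^k(b^k,j]$. For $j>b^k$, we have $\exp(-z^{k-1}(j))=\Phi_{k-1}\mu^k(j)=\Phi_{k-1}(y_j-y_{j-1})$. Therefore,
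$$\Phi_k=\Phi_{k-1}\sum_{j>b^k}(y_j-y_{j-1})\exp(-\lambda y_j)\le\Phi_{k-1}\int_0^\infty\exp(-\lambda y)\,dy=\frac{\Phi_{k-1}}{\lambda},$$
and the lemma follows by induction.
\end{proof}

We can now describe the main mechanism. Throughout, to {\em scan} a collection of pairs $(e,j)$ is to go through it in decreasing order of $j$, with ties broken by a fixed order of the edges. A {\em greedy matching} adds each edge it encounters if both of its endpoints are still unmatched.

\begin{definition}\label{def:mechanism}
The {\em tracking mechanism} keeps a {\em price} $p(v)$ for each vertex $v$, initially $0$. The floor $b(e)$ of an edge is the larger of the current prices of its endpoints. Each edge $e$ has its own tracker, whose floors, scores and proposals we denote by $b^k_e$, $z^k_e$ and $\mu^k_e$. Let $\alpha=t/(8r)$. In each {\em learning round} $k=1,\dots,r-1$, the mechanism does the following.
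\begin{enumerate}
\item It {\em marks} each pair $(e,j)$ independently with probability $q^k_e(j)=\min\{1,\alpha\mu^k_e(j)\}$. The marks of an edge are ordered by round, and within a round by decreasing level. The mechanism asks every pair marked in this round that is among the first $t$ marks of its edge.
\item It scans the approved pairs of this round. A pair $(e,j)$ is {\em accepted} if $j>b(e)$ at that moment, and the prices of both endpoints of $e$ are then set to $j$.
\item It gives the new floor $b^k_e=b(e)$ to the tracker of each edge $e$.
\end{enumerate}
After the learning rounds, an edge is {\em fresh} if it has received at most $t/2$ marks in total. Let
$$W_e=\{j\in[L]: j>b(e),\ z^{r-1}_e(j)<r\},\qquad U_e=\{j\in[L]: j>b(e),\ z^{r-1}_e(j)\ge r\}.$$
In round $r$, the mechanism executes one of the following options, each with probability $1/3$.
\begin{itemize}
\item Ask nothing. Scan all pairs accepted in the learning rounds, and output the greedy matching $M_1$.
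\item For each fresh edge $e$ independently, ask $(e,j)$ for all $j$ in a uniformly random subset of $W_e$ of size $\min\{\lceil t/2\rceil,|W_e|\}$. Scan the pairs approved in this round, and output the greedy matching $M_2$.
\item For each fresh edge $e$ with $U_e\neq\emptyset$, ask $(e,\min U_e)$. Go through the edges approved in this round in uniformly random order, and output the greedy matching $M_3$.
\end{itemize}
\end{definition}

A fresh edge has at least $\lceil t/2\rceil$ questions left for the last round, so this is a $(t,r)$-mechanism. At the end of the learning rounds, every edge with $\ell(e)\ge1$ is of exactly one of three kinds. It is {\em covered} if $\ell(e)\le b(e)$, {\em located} if $\ell(e)\in W_e$, and {\em escaped} if $\ell(e)\in U_e$. The three options are designed for the three kinds of edges, in this order.

The central step of the analysis is to show that escaped edges are sparse. Let $N_v$ be the number of fresh escaped edges incident to vertex $v$.

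\begin{lemma}\label{lem:escaped}
For every vertex $v$, we have $\E[N_v]\le\lambda/\alpha$.
\end{lemma}

\begin{proof}
Order the triples $(k,j,e)$ by increasing round $k$, then by decreasing level $j$, and then by the fixed order of the edges. Reveal the marks in this order, and carry out the scan of step~2 along the way. Call a triple {\em live} if, just before its mark is revealed, $b(e)<j\le\ell(e)$ and $e$ has fewer than $t$ marks. Both $q^k_e(j)$ and whether the triple is live are determined by the previously revealed marks. Furthermore, $(e,j)$ is accepted in round $k$ if and only if the triple is live and marked.

Since levels are scanned in decreasing order, at most one pair incident to $v$ is accepted in each round. It follows that
\begin{equation}\label{eq:live}
\E\bigg[\sum_{(k,j,e)\text{ live},\ e\ni v}q^k_e(j)\bigg]=\E\big[\text{number of acceptances incident to } v\big]\le r-1.
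\end{equation}

Now consider any outcome of the learning rounds, and a fresh escaped edge $e$. Let $k\le r-1$ and $b^k_e<j\le\ell(e)$. The triple $(k,j,e)$ was live, because floors never decrease and $e$ has at most $t/2<t$ marks overall. It was not accepted, since otherwise $b^k_e\ge j$. Hence it was not marked, which implies that $q^k_e(j)<1$, and thus $q^k_e(j)=\alpha\mu^k_e(j)$. Consequently, $e$ contributes to the sum in \eqref{eq:live} at least
$$\alpha\sum_{k=1}^{r-1}\mu^k_e(b^k_e,\ell(e)]=\frac{\alpha}{\lambda}\,z^{r-1}_e(\ell(e))\ge\frac{\alpha r}{\lambda}.$$
Together with \eqref{eq:live}, this gives $\E[N_v]\cdot\alpha r/\lambda\le r-1$.
\end{proof}

For the next three lemmas, fix a matching $M^*$ all of whose edges have weight at least $\tau_1$.

\begin{lemma}\label{lem:covered}
For any outcome of the learning rounds, the covered edges of $M^*$ have total weight at most $4\kappa\cdot w(M_1)$.
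\end{lemma}

\begin{proof}
Let $P$ be the sum of $\tau_j$ over all accepted pairs $(e,j)$. A covered edge $e$ has an endpoint $v$ with $p(v)\ge\ell(e)$, and thus $w(e)\le\kappa\tau_{p(v)}$. Different edges of $M^*$ have different endpoints, and each accepted pair sets two prices. So, the covered edges of $M^*$ have total weight at most $2\kappa P$.

Every acceptance strictly raises the prices of both endpoints. Hence, each vertex belongs to at most one accepted pair of each level. An accepted pair that is skipped when constructing $M_1$ therefore shares a vertex with a chosen pair of strictly higher level, to which we charge it. A chosen pair $(e,j)$ is charged by at most two pairs of each lower level, and so it accounts for at most $\tau_j(1+2/(\kappa-1))\le2\tau_j\le2w(e)$ in $P$, including its own term. Thus $P\le2w(M_1)$.
\end{proof}

\begin{lemma}\label{lem:located}
Conditioned on any outcome of the learning rounds, the fresh located edges of $M^*$ have total weight at most $(2\kappa+1+2\lambda/t)\cdot\E[w(M_2)]$.
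\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tracker}, every edge satisfies $|W_e|\le\exp(r)\cdot L/\lambda^{r-1}\le3^rL/\lambda^{r-1}=\lambda$.

Let $F$ be the set of fresh located edges of $M^*$. For $e\in F$, let $K_e$ be the event that an endpoint of $e$ is matched before the scan reaches the position of the pair $(e,\ell(e))$. No pair $(e,j)$ with $j>\ell(e)$ is approved, so $K_e$ is independent of the subset drawn for $e$.

If $K_e$ occurs, then $e$ shares a vertex with an edge of $M_2$ of weight at least $\tau_{\ell(e)}\ge w(e)/\kappa$. An edge of $M_2$ meets at most two edges of $F$, and hence
$$\sum_{e\in F}w(e)\Pr[K_e]\le2\kappa\cdot\E[w(M_2)].$$
If $K_e$ does not occur, then $e$ enters $M_2$ whenever $(e,\ell(e))$ is asked. This has probability at least $\min\{1,t/(2\lambda)\}$, and hence
$$\sum_{e\in F}w(e)(1-\Pr[K_e])\le(1+2\lambda/t)\cdot\E[w(M_2)].$$
Adding the two inequalities proves the lemma.
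\end{proof}

\begin{lemma}\label{lem:graph}
The output $M$ of the tracking mechanism satisfies $w(M^*)\le(24\kappa+384\lambda r/t)\cdot\E[w(M)]$.
\end{lemma}

\begin{proof}
Call an edge $e=\{v,v'\}$ {\em good} if it is fresh and $N_v+N_{v'}\le8\lambda/\alpha$. The expected number of marks of $e$ is at most $\alpha(r-1)\le t/8$. By Markov's inequality and Lemma~\ref{lem:escaped}, each of the two conditions fails with probability at most $1/4$. So, the expected total weight of the good edges of $M^*$ is at least $w(M^*)/2$.

Since scores are non-decreasing in the level, $U_e$ consists of all levels from $\min U_e$ to $L$. Hence, the edges approved in the third option are exactly the fresh escaped edges. Such an edge $\{v,v'\}$ enters $M_3$ if it comes first among the at most $N_v+N_{v'}$ approved edges incident to $v$ or $v'$. If it is good, this has probability at least $\alpha/(8\lambda)=t/(64\lambda r)$. Combining this with Lemmas~\ref{lem:covered} and~\ref{lem:located}, and taking the expectation over the learning rounds, we obtain
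$$\frac{w(M^*)}{2}\le4\kappa\,\E[w(M_1)]+\Big(2\kappa+1+\frac{2\lambda}{t}\Big)\E[w(M_2)]+\frac{64\lambda r}{t}\,\E[w(M_3)].$$
Each coefficient is at most $4\kappa+64\lambda r/t$, and the three expectations sum to $3\E[w(M)]$.
\end{proof}

It remains to choose the parameters. Together with Theorem~\ref{thm:lower}, the next theorem proves Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
There is a $(t,r)$-mechanism for one-sided matching with distortion $O(\Delta(n,t,r))$.
\end{theorem}

\begin{proof}
Run the tracking mechanism with $\rho\le r$ rounds, $\kappa=3+\sqrt x$, and $L=1+\lceil\log_\kappa(2n)\rceil$. Then $\tau_1\le1/(2n)$. Removing the edges of weight less than $\tau_1$ from an optimal matching leaves a matching $M^*$ of weight at least $\opt-1/2\ge\opt/2$. By Lemma~\ref{lem:graph}, the distortion is $O(\kappa+\rho L^{1/\rho}/t)$.

Since $\frac12\ln(3+x)\le\ln\kappa=O(\ln n)$, we have $L=O(\ln n/\ln(3+x))$. Therefore,
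$$\frac{\rho L^{1/\rho}}{t}=O\bigg(\frac{x}{(\ln(3+x))^{1/\rho}}\bigg)
\qquad\text{and}\qquad
\kappa=O\bigg(1+\frac{x}{\ln(3+x)}\bigg).$$
Both quantities are $O(\Delta(n,t,r))$.
\end{proof}

\begin{corollary}
With one question per pair, the optimal distortion is $\Theta((\log n/\log\log n)^{1/r})$ for any fixed number $r$ of rounds. With $t$ questions per pair and any $r\ge\ln\ln n$, it is $\Theta(1+(\log\log n)/t)$.
\end{corollary}

The tracking mechanism may spread the questions of an agent over several rounds. We now show that, for $t=1$, this can be avoided by using some ordinal information. In a {\em ranked approval ballot}, an agent is shown at most one threshold per item, and returns the items she approves in decreasing order of utility.

\begin{definition}\label{def:once}
The {\em one-ballot mechanism} keeps a floor $b(a)$, initially $0$, and a tracker for each item $a$. Independently, each agent is left out with probability $1/2$, and is otherwise assigned to a uniformly random round in $[r]$. Round $k$ builds a matching $A^k$, starting from the empty one, as follows.
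\begin{enumerate}
\item For each agent $i$ of the round and each item $a$ with $b(a)<L$, draw a level $\theta_{i,a}$ independently from $\mu^k_a$. Agent $i$ submits a ranked approval ballot with thresholds $\tau_{\theta_{i,a}}$.
\item Go through the approved pairs $(i,a)$ in decreasing order of $\theta_{i,a}$, with ties broken in a fixed order. If $i$ and $a$ are both unmatched in $A^k$, match $i$ to her favorite unmatched approved item $a'$, and set $b(a')$ to $\max\{b(a'),\theta_{i,a}\}$.
\item Give the new floor $b(a)$ to the tracker of each item $a$.
\end{enumerate}
The output is $A^k$ for a uniformly random $k\in[r]$.
\end{definition}

\begin{theorem}\label{thm:once}
For every $r\ge1$, there is a mechanism with at most $r$ rounds that collects at most one ranked approval ballot from each agent and has distortion $O(\Delta(n,1,r))$. This is optimal up to an absolute constant factor.
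\end{theorem}

\begin{proof}
Optimality follows from Theorem~\ref{thm:lower}, which holds even when the rankings are known. For the upper bound, we may assume that $r=\rho$. Run the one-ballot mechanism with $\kappa=3+(\ln n)^{1/(2\rho)}$ and $L=1+\lceil\log_\kappa(2n)\rceil$.

Fix a pair $(i,a)$ of an optimal matching with level $\ell\ge1$. Let $Y_{i,a}$ be the sum, over all $k\in[r]$, of the utility of $i$ in $A^k$ and the utility of the holder of $a$ in $A^k$. Generate the levels from independent uniform random numbers, one per agent--item pair. Condition on the rounds and the random numbers of all agents other than $i$. This determines the {\em reference run}, in which $i$ is left out. Let $b^k$, $z^k$ and $\mu^k$ refer to the tracker of $a$ in this run.

Suppose first that $b^r\ge\ell$. Then, in some round of the reference run, $a$ is given to an agent who likes it at least as much as an item that she approved at a level of at least $\ell$. Her utility is at least $\tau_\ell\ge u_i(a)/\kappa$. The actual run is the reference run with probability $1/2$, and so $\E[Y_{i,a}]\ge u_i(a)/(2\kappa)$.

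Suppose next that $b^r<\ell$. By Lemma~\ref{lem:tracker}, $\exp(-z^r(\ell))\le L/\lambda^r=3^{-r}$, and thus $\sum_{k\in[r]}\mu^k(b^k,\ell]\ge r/\lambda$. If $i$ is assigned to round $k$, then the actual run agrees with the reference run until she is matched in that round. With probability $\mu^k(b^k,\ell]$ we then have $b^k<\theta_{i,a}\le\ell$, in which case she approves $a$. In round $k$ of the reference run, $a$ remains unmatched while the levels above $b^k$ are processed. Hence, $i$ is matched no later than when $(i,a)$ is reached, at a moment when $a$ is still unmatched, and she obtains utility at least $u_i(a)$. It follows that
$$\E[Y_{i,a}]\ge u_i(a)\sum_{k\in[r]}\frac{\mu^k(b^k,\ell]}{2r}\ge\frac{u_i(a)}{2\lambda}.$$

The optimal pairs of level at least $1$ have total utility at least $\opt/2$, and their variables $Y_{i,a}$ sum to at most $2\sum_k\sw(A^k)$. So, the distortion is at most $8\rho\max\{\kappa,\lambda\}$. Since $\ln\kappa\ge(\ln\ln n)/(2\rho)$, we have $L=O(\rho\ln n/\ln\ln n)$. As $\rho^{1/\rho}\le2$ and $\ln\ln n\le\sqrt{\ln n}$, both $\lambda$ and $\kappa$ are $O((\ln n/\ln\ln n)^{1/\rho})$. The theorem follows from \eqref{eq:cases}.
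\end{proof}

\section{Generalized Setting}\label{sec:general}
We now turn to the setting of \citet{LV24} in which agent $i$ has an integer {\em capacity} $c_i\ge1$ and item $a$ has an integer {\em supply} $m_a\ge1$. The numbers of agents and items may differ. Agent $i$ may receive at most $d_{i,a}\le\min\{c_i,m_a\}$ copies of $a$; in paper assignment, $d_{i,a}\le1$. For $j\in[d_{i,a}]$, her marginal utility for the $j$-th copy is $u_i(a,j)\ge0$, and the marginal utilities of each agent sum to $1$. Her utility for an allocation is the sum of the marginal utilities of the copies she receives. Unlike \citet{LV24}, we assume that marginal utilities are {\em diminishing}, that is, $u_i(a,j)$ is non-increasing in $j$. This is automatic when $d_{i,a}\le1$.

A question now asks whether $u_i(a,j)\ge\tau$, and a $(t,r)$-mechanism asks at most $t$ questions about each triple $(i,a,j)$. Let $T=\max\{16,\sum_ic_i,\sum_am_a\}$. We do not need the total capacity and the total supply to be of the same order.

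\begin{theorem}\label{thm:general}
In the generalized setting with diminishing marginal utilities, there is a $(t,r)$-mechanism with distortion $O(\Delta(T,t,r))$.
\end{theorem}

\begin{proof}
Create $c_i$ vertices for each agent $i$ and $m_a$ vertices for each item $a$. For each triple $(i,a,j)$, add an edge of weight $u_i(a,j)$ between a uniformly random vertex of $i$ and a uniformly random vertex of $a$, with all choices independent. Given a matching of this multigraph, give agent $i$ one copy of $a$ for each matched edge of the form $(i,a,j)$. This allocation is feasible. Because marginal utilities are diminishing, its welfare is at least the weight of the matching.

Define $\rho$ and $x$ by \eqref{eq:Delta} with $T$ in place of $n$. Run the tracking mechanism with $\rho$ rounds, $\kappa=3+\sqrt x$, and $L=1+\lceil\log_\kappa(2T^2)\rceil$, so that $\tau_1\le1/(2T^2)$. Each agent has at most $T$ triples, and so she has utility at least $1/T$ for the first copy of some item. Hence $\opt\ge1/T$. An optimal allocation uses at most $T$ triples. Those of weight at least $\tau_1$ therefore form a set $X$ of total weight at least $\opt-1/(2T)\ge\opt/2$.

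The set $X$ contains at most $c_i$ triples of agent $i$ and at most $m_a$ triples of item $a$. So, the edge of a triple $(i,a,j)\in X$ shares no vertex with any other edge of $X$ with probability at least
$$(1-1/c_i)^{c_i-1}(1-1/m_a)^{m_a-1}\ge\exp(-2),$$
where $0^0=1$. These isolated edges form a matching $M^*$ of expected weight $\Omega(\opt)$. Applying Lemma~\ref{lem:graph} to each realization of the multigraph shows that the distortion is $O(\kappa+\rho L^{1/\rho}/t)$. As in the proof of Theorem~\ref{thm:upper}, this is $O(\Delta(T,t,r))$.
\end{proof}

One-sided matching is the special case with unit capacities and supplies and $T=n$. By Theorem~\ref{thm:lower}, the bound is therefore tight as a function of $T$, $t$ and $r$.

\begin{corollary}
For paper assignment with unit-sum utilities and arbitrary reviewer capacities and paper supplies, one yes/no question per reviewer--paper pair suffices for distortion $O(\log\log T)$ in $O(\log\log T)$ rounds.
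\end{corollary}

\section{Conclusion and Open Problems}\label{sec:conclusion}
We determined, up to constant factors, how the distortion of randomized threshold approval matching depends on the number of questions per pair and the number of rounds. With one answer per pair, choosing the thresholds well reduces the loss from $\Theta(\sqrt n)$ to $\Theta(\log\log n)$, and no further reduction is possible. Several questions remain. We made no attempt to optimize the constants, and it would be interesting to know how many questions and rounds are needed for distortion $1+\varepsilon$. Theorem~\ref{thm:once} covers one threshold per item, and we do not know the exact tradeoff for a single ballot with several thresholds. Our analysis also relies on diminishing marginal utilities and on sincere answers, which leaves open both complementarities and strategic behavior. Finally, one could ask whether the same tradeoff governs voting and participatory budgeting, where the welfare of an alternative is a sum over many agents.

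\end{document}
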